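# When Parallelism Expedites First-Order Optimization: A Threshold at the Dimension under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

OptEx (Shu et al., 2024) combines a Gaussian process model of the gradient with $N$ parallel gradient evaluations, and reports a $\sqrt N$ acceleration over SGD. We ask how much acceleration is available to *any* algorithm when the objective is a smooth isotropic Gaussian process on $\mathbb R^d$. The answer has a threshold at $N\approx d$. With $d$ exact gradients per iteration, we find an $\epsilon$-stationary point in $O(\log(1/\epsilon))$ sequential iterations. With $N\le\epsilon^3d/\log d$ gradients of variance $\sigma^2$, every algorithm needs $\Omega(\epsilon^{-2/5}+\sigma^2/(N\epsilon^2))$ iterations. We attain this bound for every kernel in our class except RBF, including all Matérn kernels with $\nu>4$. For these kernels, parallelism below the threshold only averages noise. At the threshold it gives an exponential speedup, which is impossible in the worst case. The bounds hold once $d$ exceeds a fixed polynomial in $1/\epsilon$ and $\sigma$.

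## 1 Introduction

First-order optimization is sequential, because each gradient is evaluated at a point that depends on the previous one. Shu, Fang, He and Yu [1] asked whether parallel hardware can shorten this chain. Their method, OptEx, models the gradient field as a Gaussian process (GP), takes proxy steps on the posterior mean, and evaluates $N$ true gradients at once. They bound its squared gradient norm after $T$ sequential iterations by $O(1/\sqrt{NT})$.

That analysis compares one algorithm with SGD. It leaves the underlying question open: *if the objective is drawn from a GP, how many sequential iterations does the best algorithm need, and how does this number depend on $N$?* Worst-case theory does not settle this. In high dimension, even $\mathrm{poly}(d)$ queries per iteration leave the worst-case complexity polynomial in $1/\epsilon$ [2].

We approach the question by orthogonalizing the gradient history against the kernel matrix. This couples every algorithm to an explicit model landscape on a Hilbert space, and it lets an algorithm sample that landscape exactly (Sec. 4). We then prove upper and lower bounds in the model (Sec. 5).

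Our contributions are:

- **An exponential speedup at $N=d$.** A method that alternates parallel queries with proxy updates needs $O(\log(1/\epsilon))$ sequential iterations (Thm. 2).
- **A polynomial barrier up to nearly linear $N$.** The lower bound covers all randomized algorithms, with no span, stability or computational restriction (Thm. 3).
- **The exact rate below the threshold.** For non-RBF kernels, the complexity is $\Theta(\epsilon^{-2/5}+\sigma^2/(N\epsilon^2))$ (Thm. 4 and Cor. 1).

## 2 Related Work

**Reduction of Sequential Iterations.** For functions with Lipschitz $p$-th derivatives, finding a stationary point takes $\Omega(\epsilon^{-(p+1)/p})$ iterations [3], even with $\mathrm{poly}(d)$ parallel queries [2]. With a Lipschitz gradient and noisy queries, it takes $\Omega(\sigma^2\epsilon^{-4})$ samples [4]. Parallel-in-time methods [5, 6] reproduce a given trajectory, and lazy Hessian methods [7] reuse one Hessian for many steps. *We optimize over all algorithms and average over the objective.*

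**Optimization of Random Functions.** Optimal average-case methods are known for quadratics [8]. The closest work is that of Benning and Döring [9], whose scaling we adopt. They show that gradient span algorithms on isotropic GPs become deterministic as $d\to\infty$ for a fixed number of steps. For spin glasses, Subag [10] and El Alaoui, Montanari and Sellke [11] reach the algorithmic threshold with orthogonal increments, an idea we borrow. Huang and Sellke [12] prove that stable local optima are hard to find for certain classes of algorithms.

Our coupling builds on adaptive Gaussian conditioning [9, 13], on the reduction of first-order methods to message passing [14], and on the tridiagonalization of Gaussian matrices [15]. The Kronecker-plus-low-rank form of gradient covariances appears in [16]. *These works do not give the rate at which stationarity can be reached, or its dependence on parallelism.*

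## 3 Problem Setup

Let $\Lambda$ be a measure on $(0,\infty)$, and put $k_j(q)=\int\beta^je^{-\beta q}\Lambda(d\beta)$.

**Assumption 1.** A query at $x\in\mathbb R^d$ returns $\nabla F(x)$ plus independent noise $\mathcal N(0,\sigma^2I/d)$.

**Assumption 2.** $F$ is a centered GP with known covariance $d^{-1}k_{-1}(\|x-y\|^2/2)$, where $k_{-1}(0),k_3(0)<\infty$ and $k_0(0)=k_1(0)=1$.

Up to an additive constant, every continuous stationary isotropic covariance valid in all dimensions is such a mixture [17]. The normalization fixes the length scale and gives $\mathbb E\|\nabla F(x)\|^2=1$. The class contains the RBF kernel (where $\Lambda$ is a point mass), rational quadratic kernels, and Matérn kernels with $\nu>4$. By Cauchy–Schwarz, $k_{j+1}/k_j$ is nonincreasing, so

$$e^{-C\delta}k_j(q)\le k_j(q+\delta)\le k_j(q)\qquad(j=0,1,2).\tag{1}$$

Constants $c,C$ and implied constants depend only on $\Lambda$.

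Shu et al. assign the separable covariance $k\,I$ directly to $\nabla F$. For $d\ge2$ and these kernels, such a field has nonzero curl. We therefore place the prior on $F$.

An algorithm may be randomized. In each of $T\ge1$ *rounds* (sequential iterations), it makes $N$ queries based on earlier rounds. It then outputs $\hat x$ with $\|\hat x\|\le d$. Let $T^*(\epsilon,N)$ be the least $T$ for which some algorithm achieves $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$.

## 4 The Framework

### 4.1 Kernelized Orthogonalization

Let $\mathcal X\supset\mathbb R^d$ be an infinite-dimensional separable Hilbert space. For $x,y\in\mathcal X$ and $q,q'\ge0$, write $\varsigma=(\|x-y\|^2+q+q')/2$. The kernel $k_0(\varsigma)$ has a feature map $\phi(x;q)$. We omit $q$ when it is zero.

Number the queries $1,\dots,m$ in order of rounds, with $m\le d/6$, and let $g_i$ be the replies. A gradient query at $x_i$ has feature $\psi_i=\phi(x_i)\oplus\sigma e_i$, where $e_i$ is a new unit coordinate. For analysis we also allow Hessian-vector queries, with $g_i=\nabla^2F(x_i)u_i$ and $\psi_i=D\phi(x_i)u_i$. Define the following.

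- $\chi_1,\chi_2,\dots$ is the Gram–Schmidt orthonormalization of the $\psi_i$, with $\chi_i=0$ if $\psi_i$ is redundant.
- $S_i$ is the span of $g_1,\dots,g_{i-1}$ and of all $x_j,u_j$ up to the end of the round of query $i$.
- $w_i$ is the normalized projection of $g_i$ onto $S_i^\perp$, with $w_i=0$ if $\chi_i=0$.

Let $W$ be a linear isometry that sends each $\chi_i$ to $w_i$, and their orthogonal complement into $\mathcal X\ominus\mathbb R^d$. The algorithm can compute

$$W\psi_i=\sum_{j\le i}\langle\psi_i,\chi_j\rangle w_j$$

exactly. The coefficients form the Cholesky factor of the kernel matrix.

Put $h(x;q)=W\phi(x;q)$ and $U_{x,q}=D_xh(x;q)$. Differentiating the kernel gives

$$\begin{aligned}\langle h(x;q),h(y;q')\rangle&=k_0(\varsigma),\\ U_{x,q}^*h(y;q')&=k_1(\varsigma)(y-x),\\ U_{x,q}^*U_{y,q'}&=k_1(\varsigma)I-k_2(\varsigma)(x-y)(x-y)^*.\end{aligned}\tag{2}$$

The *model landscape* is

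$$V(x)=\langle x,h(x)\rangle,\qquad\nabla V(x)=h(x)+U_x^*x.$$

For a closed subspace $Y$, let $\mathcal H(Y)$ be the closed span of $\{h(y;q):y\in Y,\ q\ge0\}$. By (2), the orthogonal projection onto it satisfies

$$P_{\mathcal H(Y)}h(x;q)=h\big(P_Yx;\ q+\|x-P_Yx\|^2\big).\tag{3}$$

### 4.2 Smoothed Samples

A *reserved direction* is a random unit vector orthogonal to everything queried or received so far, which is then added to the spaces $S_i$ by querying it. It is orthogonal to every $w_i$, and hence to the range of $W$.

We use each reserved direction for one of two purposes. *Padding* adds a multiple of it to a vector, to raise that vector's norm to a prescribed value. *Smoothing* with a direction $\xi$ averages the vectors $W\psi_i$ obtained at $x\pm\sqrt q\,\xi$.

Let $\mathcal X'$ be the orthogonal complement of all smoothing directions. Our iterates lie in $\mathcal X'$. Call $\zeta\in\mathcal X'$ a *noise vector* if it is orthogonal to $h(y;q)$ and to the range of $U_{y,q}$ for all $y\in\mathcal X'$ and $q\ge0$. A *sample* of a vector is that vector plus a noise vector.

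**Proposition 1.** *Let $x,x'\in\mathcal X'\cap\mathbb R^d$ and $M\ge1$.*

1. *$O(M)$ gradient queries give a sample of $h(x;q)$ with squared noise norm at most $C(\sigma^2+q^2)/M$.*
2. *$O(M)$ gradient queries give a sample of $h(x;q)-h(x';q)$ with squared noise norm at most $C(\sigma^2+q^2\|x-x'\|^2)/M$.*
3. *Hessian-vector queries at $2M$ fixed points apply an operator $U_{x,q}+Z$. Here $Z$ maps $\mathcal X'$ to noise vectors, $Z^*Z=zI$, and $z\le Cq^2/M$.*

*Noise vectors from separate uses of these constructions, or from separate paddings, are orthogonal.*

The proof is in Appx. A.1.

### 4.3 Parallel Queries with Multi-Step Proxy Updates

In the model, the linearized stationarity equation involves $U+U^*$, whose spectrum contains zero. A Newton step is therefore unavailable. Algorithm 1 solves the equation approximately with triangular weights, which leaves a residual $y$. The next stage cancels $y$ using the *change* in the Hessian between the two stages.

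Fix a small constant $Q_*$ and large constants $b_1,M$. Set

$$Q_b=Q_*\,0.95^{(b-b_1)_+},\qquad q_b=\sum_{j\ge b}Q_j,\qquad\bar\beta_b=\frac{k_2(q_b)}{k_1(q_b)},$$

$$n_b=\Big\lceil\frac{2.5}{\bar\beta_bQ_b}\Big\rceil,\qquad a_b^2=\frac{Q_b}{\sum_{i=0}^{n_b-1}(1-i/n_b)^2}.$$

**Algorithm 1** (for $\sigma=0$). Start from $x_0=0$, and write $h_b=h(x_b;q_b)$. For stages $b=0,\dots,B-1$:

1. *Parallel queries.* Measure the $2M$ Hessians that define $\tilde U_b=U_{x_b,q_b}+Z_b$, with noise level $z_b$. Put
$$\mu_b=\frac{k_1(q_b)^2}{k_1(q_b)+z_b},\qquad\hat U_b=\frac{\mu_b}{k_1(q_b)}\tilde U_b.$$
If $b\ge1$, take a sample $\tilde\rho_b$, with noise norm at most $\epsilon Q_b$, of
$$\rho_b=h_b-h_{b-1}-\hat U_{b-1}(x_b-x_{b-1}).$$
At $b=b_1$, sample $\rho_b+h_0$ instead.
2. *Seed.* Let $v_{b,0}$ be the following vector (zero if $b=0$), padded to norm $a_b$:
$$-\frac{\hat U_b\tilde\rho_b}{\mu_b}-\frac{(\tilde U_b-\hat U_{b-1})y_b}{k_1(q_b)-\mu_{b-1}}.$$
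3. *Proxy updates.* Using the stored Hessians, alternately compute $f_{b,i}=\hat U_bv_{b,i}$ and $v_{b,i+1}=-\hat U_bf_{b,i}/\mu_b$. Stop at $f_{b,n_b-1}$.
4. *Move.* Put $x_{b+1}=x_b+\sum_{i<n_b}(1-i/n_b)v_{b,i}$ and $y_{b+1}=n_b^{-1}\sum_{i<n_b}f_{b,i}$.

Output $x_B$ plus a padding vector of norm $\sqrt{q_B}$.

## 5 Theoretical Results

### 5.1 Gradient Estimation Analysis

**Theorem 1 (Gradient Estimation Error).** *Take any algorithm, and append its output $\hat x$ as a noiseless gradient query in an extra round. Suppose there are $m\le d/6$ queries in total. Put $s_i=(1-\dim S_i/d)^{1/2}$ and*

$$\bar V(x)=\sum_is_i\langle w_i,x\rangle\langle\chi_i,\phi(x)\rangle.$$

*With probability at least $0.9$,*

$$\|\nabla F(\hat x)-\nabla\bar V(\hat x)\|\le C\sqrt{\frac{m\log d}{d}},\qquad\|\nabla\bar V(\hat x)-\nabla V(\hat x)\|\le\frac{3m}{d}(1+\|\hat x\|).$$

The proof is in Appx. A.2. The model remains accurate until the number of queries is nearly $d$.

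### 5.2 Iteration Complexity Analysis

Call $(\epsilon,d)$ *admissible* if $\epsilon\le\epsilon_0(\Lambda)$ and $d/\log d\ge(1+\sigma^2)\epsilon^{-5}$.

**Theorem 2 (Upper Bound at the Threshold).** *If $\sigma=0$ and $(\epsilon,d)$ is admissible, then*

$$T^*(\epsilon,N)\le C\lceil d/N\rceil\log(1/\epsilon).$$

**Theorem 3 (Lower Bound).** *For every algorithm, even one that also observes function values, with probability at least $0.8$,*

$$\|\nabla F(\hat x)\|\ge c\Big(T^{-5/2}+\frac{\sigma}{\sqrt{\sigma^2+NT}}\Big)-C\sqrt{\frac{NT\log d}{d}}.$$

**Theorem 4 (Upper Bound below the Threshold).** *If $\Lambda$ is not a point mass and $(\epsilon,d)$ is admissible, then for all $N\ge1$,*

$$T^*(\epsilon,N)\le C\Big(\epsilon^{-2/5}+\frac{\sigma^2}{N\epsilon^2}\Big).$$

The proofs are in Appx. A.3–A.5.

**Corollary 1 (Acceleration Rate).** *Let $(\epsilon,d)$ be admissible.*

*(a) If $N\le\epsilon^3d/\log d$, then $T^*\ge c(\epsilon^{-2/5}+\sigma^2/(N\epsilon^2))$. This is tight up to a constant for every non-RBF kernel.*

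*(b) If $\sigma=0$, then for every $N$,*

$$c\min\Big\{\epsilon^{-2/5},\Big(\frac d{N\log d}\Big)^{1/6}\Big\}\le T^*\le C\Big\lceil\frac dN\Big\rceil\log\frac1\epsilon.$$

*Proof.* The success event intersects the event of Thm. 3. In (a), we may assume $T\le\epsilon^{-2/5}+\sigma^2/(N\epsilon^2)$. The subtracted term is then at most $\epsilon$, which gives the bound, and Thm. 4 gives tightness. In (b), either $\epsilon$ or the subtracted term is at least $cT^{-5/2}/2$. The upper bound is Thm. 2. ∎

## 6 Conclusion

Under a smooth isotropic GP prior, parallelism reduces the number of sequential iterations from polynomial to logarithmic in $1/\epsilon$, but only when $N$ is close to the dimension.

Several questions remain. We have not determined the exponent of $d/N$ inside the transition window, or shown that $\log(1/\epsilon)$ is optimal. We do not claim that the exponent $2/5$ is tight for RBF. Our algorithms use the known kernel and exact arithmetic, and their outputs need not be near local minima. We have not tested them empirically.

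## References

[1] Y. Shu, J. Fang, Y. T. He, F. R. Yu. OptEx: Expediting first-order optimization with approximately parallelized iterations. NeurIPS, 2024.

[2] H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[4] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[5] X. Gonzalez et al. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.

[6] G. Araújo, O. Krzysik, H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879.

[7] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.

[8] F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. ICML, 2020.

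[9] F. Benning, L. Döring. Gradient span algorithms make predictable progress in high dimension. JMLR, 2026.

[10] E. Subag. Following the ground states of full-RSB spherical spin glasses. CPAM, 2021.

[11] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. Ann. Probab., 2021.

[12] B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

[13] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. CMP, 2014.

[14] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[15] H. Trotter. Eigenvalue distributions of large Hermitian matrices. Adv. Math., 1984.

[16] F. de Roos, A. Gessner, P. Hennig. High-dimensional Gaussian process inference with derivatives. ICML, 2021.

[17] I. Schoenberg. Metric spaces and completely monotone functions. Ann. Math., 1938.

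[18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For a smoothing direction $\xi$, put

$$R_\xi(x)=\tfrac12\big[h(x+\sqrt q\xi)+h(x-\sqrt q\xi)\big]-h(x;q).$$

By (2), this is a noise vector, and different directions give orthogonal vectors. Also

$$\langle R_\xi(x),R_\xi(x')\rangle=\tfrac12\int e^{-\beta\|x-x'\|^2/2}(1-e^{-\beta q})^2\Lambda(d\beta).$$

Hence $\|R_\xi(x)\|^2\le q^2k_2(0)/2$. On $\mathcal X'$, the operator $DR_\xi^*DR_\xi$ is a multiple of the identity, at most $q^2k_3(0)/2$. Oracle noise contributes the orthogonal noise vectors $\sigma We_i$. Now average over $M$ directions, using the same directions at $x$ and $x'$ in part 2. ∎

### A.2 Proof of Theorem 1

Condition on the algorithm's internal randomness. Write $F(x)=d^{-1/2}\Xi(\Phi(x))$, where $\Phi$ is a feature map of $k_{-1}$ and $\Xi$ is an isonormal Gaussian process. After adding coordinates for the oracle noise, $\langle g_i,v\rangle=d^{-1/2}\Xi(L_iv)$. Here $L_iv$ is $D\Phi(x_i)v\oplus\sigma(v\otimes e_i)$ or $D^2\Phi(x_i)[u_i,v]$, with no noise term for $i=m$.

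For $j,l\le i$, $v\perp S_i$, and all $x,v'$, differentiating the kernel gives

$$\langle L_jv,\Phi(x)\rangle=\langle v,x\rangle\langle\psi_j,\phi(x)\rangle,\qquad\langle L_jv,L_lv'\rangle=\langle\psi_j,\psi_l\rangle\langle v,v'\rangle.\tag{4}$$

**Decomposing the observations.** Write $\chi_i=\sum_{j\le i}c_{ij}\psi_j$ and $M_i=\sum_{j\le i}c_{ij}L_j$, with all $c_{ij}=0$ if $\chi_i=0$. Let $\mathcal O_i$ be spanned by $\Phi(x_j)$ and the range of $L_j$ for $j\le i$. If $\chi_i\ne0$, then (4) shows that $M_i$ is an isometry on $S_i^\perp$ with image orthogonal to $\mathcal O_{i-1}$. Thus

$$\mathcal O_i=\mathcal O_{i-1}\oplus M_i(S_i^\perp)\oplus\mathcal R_i,$$

where $\mathcal R_i$ is the projection of $L_iS_i+\mathbb R\Phi(x_i)$ off the first two summands.

These spaces are determined before reply $i$. Given the past, $\Xi$ is isonormal on $\mathcal O_{i-1}^\perp$. Its component $r_i$ in $\mathcal R_i$ is therefore conditionally standard Gaussian. If $\chi_i\neq0$, its component in $M_i(S_i^\perp)$ is $\sqrt d\,M_iz_i$, where

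$$z_i=c_{ii}P_{S_i^\perp}g_i\sim\mathcal N(0,P_{S_i^\perp}/d).$$

Here we used that earlier replies lie in $S_i$. In particular, $z_i\ne0$ almost surely, $w_i=z_i/\|z_i\|$, and $\mathbb E(\|z_i\|-s_i)^2\le2/d$.

By (4), $\bar V(x)=\sum_is_i\langle M_iw_i,\Phi(x)\rangle$. Since the gradient at $\hat x$ is observed exactly,

$$\nabla F(\hat x)-\nabla\bar V(\hat x)=D\Phi(\hat x)^*\Big[\sum_{\chi_i\ne0}(\|z_i\|-s_i)M_iw_i+d^{-1/2}\sum_ir_i\Big].$$

We have $\|D\Phi\|=1$, and the first sum has expected squared norm at most $2m/d$.

**Bounding the second sum.** An orthogonal map of $\mathbb R^d$ that fixes $S_i$ pointwise acts unitarily on the feature and noise coordinates. It preserves $\mathcal O_{i-1}$ and $M_i(S_i^\perp)$, and it fixes $L_iS_i$ and $\Phi(x_i)$ pointwise. So it fixes $\mathcal R_i$ pointwise. In particular, $D\Phi(\hat x)^*r_i\in S_m$.

Build orthonormal vectors $o_1,\dots,o_{3m}$ during the run, so that initial segments span the successive $S_i$. For fixed $a,b\in\mathbb R^{3m}$ with $\|a\|\le d$ and $\|b\|\le1$, put $x(a)=\sum_ja_jo_j$ and

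$$Z(a,b)=\sum_i\langle r_i,D\Phi(x(a))\,x(b)\rangle.$$

By the invariance above, the projection of $D\Phi(x(a))x(b)$ onto $\mathcal R_i$ does not depend on basis vectors outside $S_i$. Hence $Z$ is a sum of conditionally Gaussian martingale increments.

By Bessel's inequality, the total conditional variance of $Z(a,b)-Z(a',b')$ is at most the square of

$$\min\{2,\ \sqrt3\|a-a'\|+\|b-b'\|\}.$$

So $Z$ has sub-Gaussian increments in this metric. Dudley's inequality [18, Thm. 8.1.3] gives $\mathbb E\sup Z\le C\int_0^2\sqrt{\log\mathcal N(\tau)}\,d\tau$, where the covering number satisfies $\mathcal N(\tau)\le(Cd/\tau)^{6m}$. Therefore

$$\mathbb E\Big\|D\Phi(\hat x)^*\sum_ir_i\Big\|\le\mathbb E\sup Z\le C\sqrt{m\log d}.$$

Markov's inequality gives the first bound of the theorem.

Finally, $\phi(\hat x)$ lies in the span of the $\chi_i$. So $\nabla V(\hat x)$ is obtained from $\nabla\bar V(\hat x)$ by replacing each $s_i$ with $1$. The second bound follows from $1-s_i\le3m/d$. ∎

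### A.3 Proof of Theorem 2

Put $\delta_b=x_{b+1}-x_b$. List the vectors $\tilde\rho_b,v_{b,0},f_{b,0},v_{b,1},\dots,f_{b,n_b-1}$ stage by stage. We prove by induction that they are pairwise orthogonal and that each seed can be padded to norm $a_b$. Since $\hat U_b^*\hat U_b=\mu_bI$, it then follows that

$$\|v_{b,i}\|=a_b,\qquad\|\delta_b\|^2=Q_b,\qquad\|y_{b+1}\|^2=\mu_ba_b^2/n_b.$$

**Orthogonality.** If $j,l\le b$ and $p\perp\delta_0,\dots,\delta_{b-1}$, then (2) gives

$$\tilde U_jp\perp h_l,\qquad\langle\tilde U_jp,\tilde U_lp'\rangle=\big(k_1(q_{\min(j,l)})+z_j1_{j=l}\big)\langle p,p'\rangle.\tag{5}$$

Each listed vector is a combination of sampling noise, padding, vectors $h_l$, and terms $\tilde U_lp'$. Call these $p'$ *arguments*.

In stage $b$, a term $\hat U_bp$ is formed with $p$ the preceding listed vector. This $p$ is orthogonal to all earlier arguments, to $y_b$, and to $\delta_0,\dots,\delta_{b-1}$. By (5), the term is orthogonal to all listed vectors so far.

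The other term is $(\tilde U_b-\hat U_{b-1})y_b$. The only earlier arguments not orthogonal to $y_b$ are the $f_{b-1,i}$, and they were used only with $\hat U_{b-1}$. By (5), this term is orthogonal to the range of $\hat U_{b-1}$. So it too is orthogonal to all listed vectors so far.

Next, for $j\le b$, (2) gives

$$h_{b+1}-h_b\perp h_j,\qquad\hat U_j^*(h_{b+1}-h_b)=\mu_j\delta_b.$$

Together with (5), this makes $\rho_{b+1}$ orthogonal to $h_0,\dots,h_b$ and to the range of $\hat U_b$. It is also orthogonal to the terms with $j<b$, whose arguments are orthogonal to $\delta_b$. These relations also show that $h_0$ is orthogonal to everything listed before it is inserted at stage $b_1$.

**The seed fits.** Here $o(1)$ refers to $Q_*\to0$, uniformly in $b$, and $k_j$ means $k_j(q_b)$. By (1), and because $n_b\to\infty$,

$$a_b^2=(1.2+o(1))\bar\beta_bQ_b^2,\qquad a_{b+1}^2\ge(1.083-o(1))\bar\beta_bQ_b^2.$$

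Given $Q_*$, choose $b_1$ so large that $\|h_0\|^2\le0.01k_2Q_b^2$ at $b=b_1-1$. This is possible because $q_{b_1-1}=21Q_*$ while $q_0\to\infty$. Then choose $M$ so that $z_b,z_{b+1}\le0.01k_2Q_b$ for all $b$. A constant suffices because $q_b=20Q_b$ for $b\ge b_1$. Now

$$\|\rho_{b+1}\|^2=k_0(q_{b+1})-k_0(q_b)-\mu_bQ_b\le(0.51+o(1))k_2Q_b^2.$$

For small $\epsilon$, this gives $\|\tilde\rho_{b+1}\|^2\le(0.53+o(1))k_2Q_b^2$.

Put $D=k_1(q_{b+1})-\mu_b$, so that $D\ge k_2Q_b$. Note also that $\mu_{b+1}\ge k_1\ge\mu_b$. By (5), the unpadded seed of stage $b+1$ has squared norm

$$\frac{\|\tilde\rho_{b+1}\|^2}{\mu_{b+1}}+\frac{D+z_{b+1}}{D^2}\cdot\frac{\mu_ba_b^2}{n_b}\le\Big(0.53+\frac{1.01\cdot1.2}{2.5}+o(1)\Big)\bar\beta_bQ_b^2.$$

The coefficient is at most $1.015+o(1)$, so the bound is below $a_{b+1}^2$. This completes the induction.

**The final gradient.** Let $x$ be the output and $U=U_x$. Then $\|x-x_b\|^2=q_b$, and every $\tilde\rho$, $f$ and $y$ is orthogonal to $x-x_b$. By (2),

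$$U^*v_{b,0}=-\tilde\rho_b-y_b,\qquad U^*v_{b,i+1}=-f_{b,i},$$

with $\tilde\rho_0=y_0=0$. Hence

$$\hat U_b\delta_b+U^*\delta_b=y_{b+1}-y_b-\tilde\rho_b.$$

For $B>b_1$, summing over $b$ gives

$$\nabla V(x)=(h(x)-h_B)+\rho_B+y_B-\sum_{1\le b<B}\zeta_b,$$

where $\zeta_b$ is the sampling noise in $\tilde\rho_b$. Since $\|h(x)-h_B\|^2=1-k_0(q_B)\le q_B$, we obtain $\|\nabla V(x)\|^2=O(q_B+\epsilon^2)$. Choose $B=O(\log(1/\epsilon))$ with $q_B\asymp\epsilon^2$.

**Counting rounds.** The output depends on $F$ only through $m=O(\epsilon^{-2}\log(1/\epsilon))$ gradients and Hessian-vector products. Apply Thm. 1 to this sequence of queries. As $\|x\|=O(1)$, we get $\|\nabla F(x)\|=O(\epsilon)$ with probability at least $0.9$.

Each stage needs $2M$ new Hessians. We approximate each by finite differences of $d+1$ gradients, which are kept out of the history of Sec. 4.1. A stage thus takes $O(d)$ queries and $O(\lceil d/N\rceil)$ rounds.

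The algorithm uses only linear combinations with deterministic coefficients, projections, and normalizations of almost surely nonzero vectors. Also, $F$ is almost surely $C^2$. So as the finite-difference spacing tends to zero, the output converges almost surely to the one analyzed above. Choosing a small spacing and rescaling $\epsilon$ by a constant proves the theorem. ∎

### A.4 Proof of Theorem 3

We may assume $m=NT+1\le d/6$, since otherwise the bound is trivial. We bound the two terms separately, applying Thm. 1 once for each. Its proof allows function values to be observed.

**The noise term.** The component of $\nabla\bar V(\hat x)$ along $w_m$ is $s_m$ times the distance from $\phi(\hat x)$ to the span of $\psi_1,\dots,\psi_{NT}$. Here $s_m^2\ge1/2$. The squared distance is at least

$$\min_{a\ge0}\big[(1-a\sqrt{NT})_+^2+\sigma^2a^2\big]=\frac{\sigma^2}{\sigma^2+NT}.$$

**Rounds limit depth.** For the other term we may take $\sigma=0$, because the algorithm can simulate the noise.

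Modify the isometry so that $W\chi_i=s_iw_i+\sqrt{1-s_i^2}\,w_i'$, with orthonormal $w_i'\perp\mathbb R^d$. The complement of the $\chi_i$ is still mapped into $\mathcal X\ominus\mathbb R^d$. Identities (2) and (3) are unchanged, and now $\|\nabla V(\hat x)-\nabla\bar V(\hat x)\|\le\sqrt{3m/d}$.

Define increasing subspaces by

$$\mathcal X_0=(\operatorname{range}W)^\perp,\qquad\mathcal X_{t+1}=\mathcal X_0\oplus\mathcal H(\mathcal X_t).$$

A query in round $t$ is a combination of vectors $w_i$ from earlier rounds and an element of $\mathcal X_0$. Also $w_i-s_iW\chi_i\in\mathcal X_0$, and $W\chi_i$ is a combination of the $h(x_j)$ with $j\le i$. By induction, the queries of round $t$ lie in $\mathcal X_{t-1}$, and $\hat x\in\mathcal X_T$. The next lemma finishes the proof.

**Lemma 1.** *Every $x\in\mathcal X_T$ satisfies $\|\nabla V(x)\|\ge cT^{-5/2}$.*

*Proof.* Write $h=h(x)$, $U=U_x$, $h'=-2\partial_qh(x;q)|_{q=0}$, and $\kappa=k_2(0)\ge1$. By (2),

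$$U^*U=I,\qquad U^*h=U^*h'=0,\qquad\langle h,h'\rangle=1,\qquad\|h'\|^2=\kappa.$$

Let $\Pi_t$ project onto $\mathcal X_t^\perp$, and put $q_t=\|\Pi_tx\|^2$. Define $Av=Uv+\langle x,v\rangle h'$. For $v\perp\mathcal X_t$ and $y\in\mathcal X_t$,

$$\langle Av,h(y;q)\rangle=k_1(\varsigma)\langle v,y\rangle=0.$$

So $A$ maps $\mathcal X_t^\perp$ into $\mathcal X_{t+1}^\perp$, with norm at most $\sqrt{1+\kappa q_t}$.

Choose a complex $r$ with $|r|\le1$ and $r+1/r=-\langle x,h'\rangle$. In the complexification of $\mathcal X$, put $\pi=h+x/r$. Then $\langle h',\pi\rangle=-1/r^2$, with the pairing extended bilinearly, and

$$\nabla V(x)=\pi+rA^*\pi.$$

Put $\gamma=\|\nabla V(x)\|$ and $p_t=\|\Pi_t\pi\|$. We obtain

$$p_{T+1}=0,\qquad p_0\ge\kappa^{-1/2},\qquad p_t\le\gamma+\sqrt{1+\kappa q_t}\,p_{t+1}.\tag{6}$$

By (3), $\|\Pi_{t+1}h\|^2=1-k_0(q_t)$. Since $|r|\le1$,

$$\sqrt{q_{t+1}}\le\sqrt{1-k_0(q_t)}+p_{t+1},\qquad\sqrt{q_t}\le1+p_t.\tag{7}$$

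We have $1-k_0(q)=q-\kappa q^2/2+O(q^3)$, and $1-k_0(q)<\min(q,1)$ for $q>0$. So there are $q^*\in(0,1]$ and $c_1>0$ such that

$$\sqrt{1-k_0(q)}\le\begin{cases}\sqrt q\,(1-0.24\kappa q),&q\le q^*,\\ \sqrt q-2c_1,&q>q^*.\end{cases}$$

Let $n=T+1$. Suppose that $\gamma\le\eta e^{-\kappa}n^{-5/2}/20$ for a small constant $\eta\le0.04$. We show by backward induction that

$$p_t\le\eta\max(q_t,1/n)^{3/2}\quad\text{whenever }q_t\le q^*.$$

If $q_{t+1}\le1/n$, iterating (6) gives $p_t\le e^\kappa n\gamma\le\eta n^{-3/2}$. Otherwise, the induction hypothesis and (7) give $\sqrt{q_{t+1}}\le\sqrt{q_t}(1-0.2\kappa q_t)$. Then (6) gives

$$p_t\le\gamma+\eta q_t^{3/2}e^{-0.1\kappa q_t}\le\gamma+\eta q_t^{3/2}(1-q_t/20)\le\eta q_t^{3/2}.$$

Now continue backward through the indices with $q_t>q^*$. As long as $p_{t+1}\le\min\{c_1,1/(2\sqrt\kappa)\}$, (6) and (7) give

$$\sqrt{q_t}\ge\sqrt{q_{t+1}}+c_1,\qquad p_t\le2\gamma+2(1+\sqrt\kappa)p_{t+1}.$$

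For small $\eta$, the bound $p_t\le C\eta$ therefore persists for $\lceil2/c_1\rceil+1$ steps. Since $\sqrt{q_t}\le1+p_t\le2$, we reach $t=0$ within those steps. So $p_0\le C\eta$, which contradicts (6). ∎

### A.5 Proof of Theorem 4

We construct $x$ with $\|x\|=O(1)$ and $\|\nabla V(x)\|^2=O(n^{-5})$, using $O(n+\sigma^2n^5)$ queries in $O(n)$ batches. Taking $n\asymp\epsilon^{-2/5}$ and applying Thm. 1 then proves the theorem.

**Step 1: step sizes.** Choose, in order, a small $\eta$, a small $a_*\le\eta^2$, and a large integer $L$. Let $n$ be large and $H=L+2n$. Until the end of Step 6, implied constants do not depend on these choices.

For $1\le t\le H$, put $j_t=H+1-t$, $s=(t-L)_+$ and $z_t=\sin(\frac\pi2\min\{j_t/n,1\})$. Define

$$a_t=\Big(\frac1{a_*}+\frac{\eta s^2}{s+1/a_*}\Big)^{-1}\frac{z_t(z_t+n^{-1/2})}{1+n^{-1/2}},\qquad q_t=\sum_{t<i\le H}a_i^2,\qquad\mu_t=k_1(q_t).$$

Call $t\le L+n$ *early* and the other indices *late*. For early $t$ we have $1/j_t\le2\eta a_t$, and for late $t$ we have $\eta a_t\le2/j_t$.

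Put $\lambda_t=a_t+1/j_t$ and $\ell_t=\log(a_t/a_{t+1})$, with $\ell_H=0$. Differentiating the formula for $a_t$ gives

$$0\le\ell_t\le C(\eta a_t+1/j_t),\qquad|\ell_{t+1}-\ell_t|\le C\lambda_t^2.\tag{8}$$

Also $q_L\le Ca_*/\eta\le1/2$. Take $L$ so large that $q_0\ge3$ and $k_0(q_0)+q_0\mu_0\le a_*^4$.

Let $b_t=k_0(q_t)-k_0(q_{t-1})$, $\omega_0=b_1$, and $\omega_t=(\omega_{t-1}+b_t)/2$. Define

$$\alpha_t=\sqrt{\frac{a_{t+1}^2-a_{t+1}^4}{\omega_t}},\qquad\bar\alpha_t=\sum_{i\ge0}2^{-i-1}\alpha_{t+i},\qquad c_{t+1}=\frac{\alpha_t\omega_t}{a_{t+1}^2},$$

with $\alpha_t=0$ for $t\ge H$ and $c_1=0$.

Set $b_t=b_1$ for $t\le0$, so that $\omega_t=\sum_{i\ge0}2^{-i-1}b_{t-i}$. For $i\le c/\lambda_t$, (1) and (8) give

$$b_{t-i}=a_t^2\mu_t\big(1+2i\ell_t+O((1+i)^2\lambda_t^2)\big).$$

For larger $i$, the ratio $b_{t-i}/(a_t^2\mu_t)$ grows at most polynomially in $i$, so those terms contribute a relative error $O(\lambda_t^2)$. Summing, and treating $\bar\alpha_t$ in the same way, gives

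$$\begin{aligned}\omega_t&=a_t^2\mu_t\,(1+2\ell_t+O(\lambda_t^2)),\\ \bar\alpha_t&=\mu_t^{-1/2}(1-2\ell_t+O(\lambda_t^2)),\\ c_t&=\mu_t^{1/2}(1+2\ell_t+O(\lambda_t^2))\qquad(t\ge2).\end{aligned}\tag{9}$$

For bounded $j_t$, these follow from $\omega_t\asymp a_t^2\mu_t$.

**Step 2: two correction vectors.** We will build subspaces $\mathcal Y_0\subset\mathcal Y_1\subset\cdots$ and steps $\Delta_t\in\mathcal Y_t\ominus\mathcal Y_{t-1}$ with $\|\Delta_t\|=a_t$. Write

$$x_t=\sum_{i\le t}\Delta_i,\qquad x=x_H,\qquad U=U_x,\qquad h_t=h(x_t;q_t).$$

By (3), $I_t=h_t-h_{t-1}$ lies in $\mathcal L_t=\mathcal H(\mathcal Y_t)\ominus\mathcal H(\mathcal Y_{t-1})$, and $\|I_t\|^2=b_t$. By (2),

$$U^*I_t=\mu_{t-1}\Delta_t-(\mu_t-\mu_{t-1})(x-x_t).\tag{10}$$

**Lemma 2.** *Let $f\in\mathcal Y_t\ominus\mathcal Y_{t-1}$ with $f\perp\Delta_t$, let $u\in\mathcal Y_{t-1}$, and let $0<\delta\le1$. There is a finite difference $\Gamma\in\mathcal L_t$, orthogonal to every $h(x_t;q)$, such that*

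$$U^*\Gamma=f+u,\qquad\|\Gamma\|^2\le(1+C\delta)\Big(\frac{\|f\|^2}{\mu_t}+\frac{\|u\|^2}{\mu_t-\mu_{t-1}}\Big).$$

*Proof.* If $f=u=0$, take $\Gamma=0$. Otherwise put

$$p'=\frac f{k_1(q_t+\delta/2)},\qquad p''=\frac u{k_1(q_t+\delta/2)-k_1(q_{t-1}+\delta/2)}.$$

Let $p=p'+p''$ and $\theta=\sqrt\delta/\|p\|$. Define $\Gamma=(I^+-I^-)/(2\theta)$, where

$$I^\pm=h(x_t\pm\theta p;\ q_t)-h(x_{t-1}\pm\theta p'';\ q_{t-1}+\theta^2\|p'\|^2).$$

By (3), $I^\pm\in\mathcal L_t$. By (2), both have the same inner product with $h(x_t;q)$, and $U^*\Gamma=f+u$. Moreover,

$$\theta^2\|\Gamma\|^2=\int e^{-\beta\delta}\big[e^{-\beta q_t}\sinh(\beta\delta)-e^{-\beta q_{t-1}}\sinh(\beta\theta^2\|p''\|^2)\big]\Lambda(d\beta).$$

The mean value theorem and $e^{-\beta\delta}\cosh\beta\delta\le1$ give $\|\Gamma\|^2\le\mu_t\|p'\|^2+(\mu_t-\mu_{t-1})\|p''\|^2$. Now apply (1). ∎

The second correction vector uses the assumption on $\Lambda$. If $1<q_t\le2$, let $J_t\in\mathcal L_t$ be the component of $h(x_t;q_t+2)-h(x_{t-1};q_{t-1}+2)$ orthogonal to $I_t$. Otherwise let $J_t=0$. By (2), $\|J_t\|=O(a_*)$ and

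$$U^*J_t=\iota_t'\Delta_t+\iota_t(x-x_t).$$

Both coefficients vanish unless $1<q_t\le2$. In that range $\iota_t'=O(1)$, and with $\bar\beta=k_2/k_1$,

$$\iota_t=a_*^2k_1(q_t+1)\big[\bar\beta(q_t)-\bar\beta(q_t+1)+O(a_*^2)\big].$$

Since $\Lambda$ is not a point mass, $\bar\beta$ is strictly decreasing. Hence $\sum_t\iota_t\asymp1$.

**Step 3: the iteration.** Let $\hat h_0$ be the projection of $h_0$ onto the line through a sample of $h_0$. Choose the noise level so that $\|h_0-\hat h_0\|^2=\omega_0$. Let $\Delta_1$ be a padding vector, and set

$$\mathcal Y_0=\mathbb R\hat h_0,\qquad\mathcal Y_1=\mathcal Y_0+\mathbb R\Delta_1,\qquad y_0=\hat h_0,\qquad f_1=0.$$

The vector $y_t$ will record the part of the gradient that has not been cancelled. For early $t$, let $\gamma_t=a_t$, and let $u_t$ point along $y_{t-1}$ with norm $\min\{\|y_{t-1}\|,\pi_t\}$, where

$$\pi_t^2=a_ta_{t+1}^4(\mu_t-\mu_{t-1}).$$

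For late $t$, let $u_t=0$ and $\gamma_t=\min\{1,C_1/j_t\}$ for a large constant $C_1$. The deterministic numbers $r_t$ and $\tau=O(a_*^2)$ are fixed in Step 5.

For $t=1,\dots,H$:

1. Sample $h_t+\zeta_t$ with $\|\zeta_t\|^2=2\omega_t$. Put $G_t=(h_t+\zeta_t-\hat h_{t-1})/2$ and $\hat h_t=\hat h_{t-1}+G_t$.
2. Put $y_t=y_{t-1}-u_t+\gamma_tf_t+r_t\Delta_t$. Stop if $t=H$.
3. Obtain $\Gamma_t$ from Lemma 2 with $f=(1-\gamma_t)f_t$, $u=u_t$ and $\delta=\eta\gamma_t$. Let $K_t$ be a sample of $\Gamma_t-\tau J_t$, padded to norm $a_{t+1}^2$.
4. Put $\Delta_{t+1}=-\alpha_tG_t-K_t$, $f_{t+1}=G_t+c_{t+1}\Delta_{t+1}$, and $\mathcal Y_{t+1}=\mathcal Y_t+\operatorname{span}(G_t,K_t)$.

**Step 4: the iteration is well defined.** Put $D_t=h_t-\hat h_t$. Then

$$G_t=\tfrac12(D_{t-1}+I_t+\zeta_t),\qquad D_t=\tfrac12(D_{t-1}+I_t-\zeta_t).$$

Inductively, $D_{t-1}\perp\mathcal Y_t$ and $\|D_{t-1}\|^2=\omega_{t-1}$. Both $D_{t-1}$ and $\mathcal Y_t$ lie in $\mathcal H(\mathcal Y_{t-1})$ plus earlier noise. The signal in $K_t$ lies in $\mathcal L_t$ and is orthogonal to $I_t$. So $\mathcal Y_t$, $G_t$, $D_t$ and $K_t$ are mutually orthogonal, and $\|G_t\|^2=\|D_t\|^2=\omega_t$. It follows that

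$$\|\Delta_{t+1}\|=a_{t+1},\qquad f_{t+1}\perp\Delta_{t+1},\qquad\|f_{t+1}\|^2=\omega_ta_{t+1}^2.$$

It remains to check that $K_t$ can be padded. By (8) and (9),

$$\|f_t\|^2/\mu_t\le a_{t+1}^4\big(1+C(\eta a_t+1/j_t)\big).$$

Also $\Gamma_t\perp J_t$. By Lemma 2, the ratio $\|\Gamma_t-\tau J_t\|^2/a_{t+1}^4$ is at most

$$\begin{cases}(1-a_t)^2+a_t+C\eta a_t,&t\text{ early},\\ (1+C\eta\gamma_t)(1-\gamma_t)^2(1+C/j_t),&t\text{ late}.\end{cases}$$

Both are at most $1-\gamma_t/2$. So sampling noise of squared norm up to $\gamma_ta_{t+1}^4/2$ is allowed.

**Step 5: the gradient.** Since $U^*$ kills noise vectors,

$$U^*G_t=U^*D_t=\tfrac12(U^*D_{t-1}+U^*I_t),\qquad U^*D_0=-\frac{\omega_0\mu_0}{k_0(q_0)}x.$$

With (10), this gives $-\sum_t\alpha_tU^*G_t=\sum_t(E_t-\bar\alpha_t\mu_{t-1})\Delta_t$, where

$$E_t=\frac{\bar\alpha_1\omega_0\mu_0}{k_0(q_0)}+\sum_{1\le i<t}\bar\alpha_i(\mu_i-\mu_{i-1}).$$

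Also $h(x)=D_H+G_H+\hat h_0+\sum_t(f_t-c_t\Delta_t)$. Define

$$\tau=\frac{2-E_H}{\sum_i\iota_i},\qquad r_t=E_t-\bar\alpha_t\mu_{t-1}-c_t+\tau\iota_t'+\tau\sum_{i<t}\iota_i.$$

Adding $h(x)$ and $U^*x$, and using $\gamma_H=1$, gives the exact identity

$$\nabla V(x)=D_H+G_H+y_H.\tag{11}$$

We now estimate $r_t$. The terms $\pm2\ell_t$ in (9) cancel, so for $t\ge2$,

$$\bar\alpha_t\mu_{t-1}+c_t=2\sqrt{\mu_t}\,(1+O(\lambda_t^2)).$$

The $i$-th summand of $E_t$ is $2(\sqrt{\mu_i}-\sqrt{\mu_{i-1}})(1+O(\ell_i+\lambda_i^2))$. We have $\ell_i=0$ for $i<L$. When $q_t\le1$, we also have $\sum_{i\ge t}a_i^2(\ell_i+\lambda_i^2)=O(a_t^2)$. Therefore

$$E_t=2\sqrt{\mu_t}\,(1+O(a_*^2))+O(\sqrt{\mu_0})\quad(t\le L),$$

$$E_H-E_t=2-2\sqrt{\mu_t}+O(a_t^2)\quad(q_t\le1).$$

Taking $t=L$ shows that $\tau=O(a_*^2)$. We conclude that

$$r_t=O(a_*^2\sqrt{\mu_t}+\sqrt{\mu_0})\ \text{ if }q_t>1,\qquad r_t=O(\lambda_t^2)\ \text{ if }q_t\le1.\tag{12}$$

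**Step 6: the residual during early steps.** Let $Y_t=\|y_t\|$. For early $t$, orthogonality gives

$$Y_t^2=(Y_{t-1}-\pi_t)_+^2+a_t^2\|f_t\|^2+r_t^2a_t^2.$$

While $q_t>1$, summing and using (12) gives $Y_t^2\le C(a_*^4+k_0(q_0)+q_0\mu_0)=O(a_*^4)$.

Once $q_t\le1$, the last two terms are $O(a_t^6)$ and $\pi_t\asymp a_t^{7/2}$. Put $\bar Y_t=C_2a_t^{5/2}$. For $C_2$ large,

$$Y_t\le\max\{Y_{t-1},\bar Y_{t-1}\}-\pi_t/2.$$

For $\eta$ small, (8) gives $\bar Y_{t-1}-\bar Y_t\le\pi_t/4$. So the excess $(Y_t-\bar Y_t)_+$ falls by at least $\pi_t/4$ per step until it vanishes, and then it stays zero.

The steps with $1/2<q_t\le1$ have $\sum\pi_t\ge ca_*^{3/2}$, which dominates the initial excess $O(a_*^2)$. Hence $Y_{L+n}\le C_2a_{L+n}^{5/2}$.

**Step 7: late steps and cost.** Constants may now depend on $\eta$, $a_*$ and $L$. Step 6 gives $Y_{L+n}^2=O(n^{-5})$.

For late $t$, we have $a_t\asymp j_t^2n^{-3}+j_tn^{-5/2}$ and $\lambda_t=O(1/j_t)$. So step $t$ increases $Y^2$ by

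$$O(a_t^2/j_t^4)=O(n^{-6}+n^{-5}j_t^{-2}).$$

Thus $Y_H^2=O(n^{-5})$. Since $\omega_H=O(n^{-5})$, identity (11) gives $\|\nabla V(x)\|^2=O(n^{-5})$.

Each step is one batch of queries. The steps with $t\le L$ cost $O(1+\sigma^2)$ in total. For $t>L$, we have $q_{t-1}=O(a_t)$, and Prop. 1 gives the following costs.

- Sampling $h_t$ costs $O(1+\sigma^2/a_t^2)$ queries.
- With $M$ queries, a sample of $\Gamma_t$ has squared noise norm $O(\|p\|^2(\sigma^2/\delta+(q_{t-1}+\delta)^2)/M)$. For early $t$, $\|p\|^2=O(a_t^3)$, so $M=O(1+\sigma^2a_t^{-3})$ meets the allowance of Step 4. For late $t$, $\|p\|^2=O(a_t^4)$, so $M=O(1+\sigma^2j_t^2)$ does.

These costs sum to $O(n+\sigma^2n^5)$, because $\sum_ta_t^{-2}=O(n^5)$. With $N$ queries per round, the algorithm takes $O(n+\sigma^2n^5/N)$ rounds. ∎
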